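# Uniform Bayesian Regret Bounds Imply Robustness to Small Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

May et al. (2012) proved that Thompson sampling and its optimistic variant attain the optimal average reward in contextual bandits, provided that the posterior converges to the true reward functions. We ask what Bayesian policies earn when their model is slightly wrong and nothing is done about it.

We consider decision problems with bounded mean rewards, bounded relative values and sub-Gaussian noise. Take any policy whose Bayesian regret over $n$ rounds is at most $n\rho$ from every posterior. Suppose that in each round the true law of the observation is within $\varepsilon$ of a model drawn from the prior, in a Rényi sense that includes Gaussian mean shifts of size $\varepsilon$ and likelihood ratios within $e^{\pm\varepsilon}$. The errors may be chosen adaptively. If $\max(2\varepsilon,1/n)\le\rho\le1$ and $n\varepsilon^2\log(e/\rho)\le1$, we prove that the expected regret per round at every horizon $T\ge n$ is at most
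$$30\rho\left(1+\frac{\log(T/n)}{\log(\rho/\varepsilon)}\right).$$

This gives guarantees for unmodified Thompson sampling, optimistic Bayesian sampling, information-directed sampling and posterior sampling for reinforcement learning. It also covers Bayes-optimal discounted policies with effective horizon $n$. When $\rho\ge36\varepsilon\log^{3/2}(e/\varepsilon)$ and $\varepsilon^2T$ is large, there is a contextual bandit on which Thompson sampling attains the bound, truncated at one, up to a universal constant.

**Keywords:** contextual bandits, Thompson sampling, model misspecification, Bayesian regret, reinforcement learning

## 1. Introduction

A Bayesian agent explores because its posterior is uncertain. When its model is slightly wrong, the posterior may still concentrate, and it does so on data that the agent has itself selected. A small error can therefore change the actions, which change the data, which reinforce the error.

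May et al. (2012) met this difficulty in their study of Local Thompson Sampling (LTS) and Optimistic Bayesian Sampling (OBS). Their exploration lemmas deliberately allow a model that excludes the true reward functions. Their reward guarantees, however, require the posterior to converge to the truth. Standard Bayesian regret bounds likewise assume a correct model.

We show that such bounds already contain a guarantee for incorrect models, as long as they hold from every posterior. For example, suppose that a policy has Bayesian regret at most $\sqrt{\Gamma n}$ over any $n$ rounds. Under the conditions of §1.1 and §3, errors of size $\varepsilon$ leave its regret per round at
$$O\left(\sqrt{\Gamma/T}+\varepsilon\sqrt{\Gamma\log(e/\varepsilon)}\,\log(eT)\right).$$
The policy does not know $\varepsilon$, and it never restarts or tests its model. The proof does not depend on how the original bound was obtained, and it requires no linear or other special structure.

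### 1.1 Problem Formulation

Each round $t=1,2,\ldots$ produces an observation $y_t$. It records everything that the agent sees, including any regressor, the agent's own action and a reward $r_t$. The history is $I_t=(y_1,\ldots,y_{t-1})$, and a policy chooses actions using only what has been observed. All spaces are standard Borel.

The agent's model is a family of environments indexed by $\theta$, with a prior $\Pi$. For a given policy, $\mathbb P_0$ denotes the law under which $\theta\sim\Pi$ and the data come from environment $\theta$. We assume throughout that, for every policy,
$$r_t=v_\theta-\Delta_t+h_t-h_{t+1}+z_t. \tag{1}$$
Here $v_\theta\in[0,1]$ is the optimal average reward of environment $\theta$. The gap $\Delta_t\in[0,1]$ and the relative value $h_t\in[0,1]$ are functions of $(\theta,I_t)$. The noise satisfies
$$\mathbb E_0[e^{\lambda z_t}\mid\theta,I_t]\le e^{\lambda^2}\qquad\text{for all }\lambda\in\mathbb R.$$

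In a bandit with independent, identically distributed regressors, $h_t=0$ and $\Delta_t$ is the conditional expected regret of round $t$. In a Markov decision process, (1) follows from the average reward optimality equation after rescaling. Details are given in §4.

The law of the actual interaction is denoted by $\mathbb P$. The expected average reward and regret are
$$J_T=\frac1T\,\mathbb E\sum_{t=1}^Tr_t,\qquad \mathcal R_T=\int v_\theta\,d\Pi(\theta)-J_T.$$

### 1.2 Motivation

#### 1.2.1 Infinite Time Considerations

May et al. use the criterion of Yang and Zhu (2002), which asks for asymptotically optimal average reward. With a fixed model error, one might hope for an approximate version that holds uniformly in time. Theorem 2 shows that our hypotheses cannot provide this. However small the error, Thompson sampling can lose a constant amount per round at a sufficiently distant horizon. The useful question is how quickly performance can deteriorate.

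#### 1.2.2 Finite Time Considerations

For roughly $\varepsilon^{-2}$ rounds, a change of measure transfers guarantees from $\mathbb P_0$ to $\mathbb P$. After that, the two laws may be nearly singular, and the posterior may discard every model that is uniformly close to the truth.

We therefore stop comparing the posterior with the truth and establish three other facts:

1. The agent believes, on average, that its regret is small.
2. Its forecasts of its own rewards are accurate on average.
3. Its estimate of the optimal reward is not much below what it has already earned.

Together these imply that future reward cannot fall far below past reward.

### 1.3 Related Work

Posterior sampling originates with Thompson (1933). Regret bounds valid for arbitrary priors were obtained by Osband et al. (2013), Russo and Van Roy (2016, 2018) and Neu et al. (2022), among others. These are the inputs to our theorem.

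Guarantees under misspecification have mainly been proved for other algorithms. Lattimore et al. (2020) analyse phased elimination in linear bandits, and show that LinUCB can fail with general regressor sequences. Their bound loses a little in each phase, as ours does. Foster et al. (2020) adapt to an unknown error by combining several algorithms. Krishnamurthy et al. (2021) separate an early period, in which the error is harmless, from a later one, in which performance may deteriorate. We use the same separation. They handle the later period by a test that reverts to an earlier policy, whereas we bound the deterioration without any intervention. In contextual bandits, these purpose-built methods have a smaller error term than the one in §4.1.

For Bayesian agents, Simchowitz et al. (2021) bound the effect of an incorrect prior by its total variation error times a factor quadratic in the horizon. Liu et al. (2022) study Gaussian agents in Bernoulli bandits. Esponda and Pouzo (2016) describe equilibria of misspecified learners, and Dai et al. (2026) study the long-run dynamics of misspecified Thompson sampling on finite model classes. We know of no published reduction from Bayesian regret to regret under a misspecified likelihood that is comparable to Theorem 1.

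## 2. Algorithms

The analysis applies to any policy, but the motivating examples are LTS and OBS. In a contextual bandit with $A$ actions, $\theta=(\theta_1,\ldots,\theta_A)$ is a vector of mean reward functions. Write $\Pi_t$ for the exact posterior given $I_t$, and let $m_{t,a}(x)=\int\theta_a(x)\,d\Pi_t(\theta)$.

**Algorithm 1 (LTS).** Observe $x_t$ and draw $g\sim\Pi_t$. Set $Q_{t,a}=g_a(x_t)$, and choose $a_t$ uniformly among the maximisers of $Q_{t,a}$.

**Algorithm 2 (OBS).** Proceed in the same way with $Q_{t,a}=\max\{g_a(x_t),m_{t,a}(x_t)\}$.

With independent priors for the actions, these are the algorithms of May et al. With dependent priors we use a joint draw. Both rules depend on the history only through the posterior. Consequently, a regret bound that holds for every prior also holds from every history.

## 3. Analysis

We first prove an inequality for an arbitrary data-generating law. We then specialise to laws that are close to the model.

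### 3.1 Retention of Reward

Write $\bar v_t$, $\bar\Delta_t$ and $\bar h_t$ for the conditional expectations of $v_\theta$, $\Delta_t$ and $h_t$ given $I_t$, **computed under $\mathbb P_0$**. These are functions of the history alone. In particular, $\bar\Delta_t\ge0$ is the regret that the agent believes it is incurring.

**Assumption 1** *There are an integer $n\ge1$ and a number $\rho>0$ such that, for every $t$, almost surely under $\mathbb P_0$,*
$$\mathbb E_0\Big[\sum_{s=t}^{t+n-1}\Delta_s\,\Big|\,I_t\Big]\le n\rho.$$

By the tower property, $\Delta_s$ can be replaced by $\bar\Delta_s$. By summing over its possible values, a bounded stopping time can be used in place of $t$.

Let $D_T$ be the Kullback–Leibler divergence of the law of $I_{T+1}$ under $\mathbb P$ from its law under $\mathbb P_0$. It is nondecreasing in $T$. In this subsection we assume only that it is finite.

We use the Donsker–Varadhan inequality and its standard consequence (Boucheron et al., 2013, Chapter 4).

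**Lemma 1** *If $D=\mathrm{KL}(P\|P')<\infty$, then $\mathbb E_PW\le D+\log\mathbb E_{P'}e^W$. In particular, if $\mathbb E_{P'}e^{\lambda W}\le e^{s\lambda^2}$ for all real $\lambda$, then $|\mathbb E_PW|\le2\sqrt{sD}$.*

The next lemma controls the agent's believed regret under the true law. A single change of measure could cost a factor exponential in $D_T$. Cutting time into blocks according to the likelihood ratio makes the cost linear.

**Lemma 2** *Under Assumption 1,*
$$\mathbb E\sum_{t=1}^T\bar\Delta_t\le en\rho\left(1+\frac Tn+eD_T\right).$$

**Proof** Let $\Lambda_t$ be the density of the law of $I_t$ under $\mathbb P$ with respect to its law under $\mathbb P_0$, so that $\Lambda_1=1$. Set $\tau_0=1$. If $\tau_i\le T$, define
$$\tau_{i+1}=\min\{t>\tau_i:\ \Lambda_t>e\Lambda_{\tau_i},\ \text{or }t=\tau_i+n,\ \text{or }t=T+1\}.$$
Otherwise set $\tau_{i+1}=T+1$.

The event $\{\tau_i\le t<\tau_{i+1}\}$ is determined by $I_t$, and on this event $\Lambda_t\le e\Lambda_{\tau_i}$. Since $\bar\Delta_t$ is nonnegative and determined by $I_t$,
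$$
\begin{aligned}
\mathbb E\sum_{t=\tau_i}^{\tau_{i+1}-1}\bar\Delta_t
&=\mathbb E_0\sum_{t=\tau_i}^{\tau_{i+1}-1}\Lambda_t\bar\Delta_t\\
&\le e\,\mathbb E_0\Big[\Lambda_{\tau_i}\mathbf 1\{\tau_i\le T\}\sum_{t=\tau_i}^{\tau_i+n-1}\bar\Delta_t\Big]
\le en\rho\,\mathbb P(\tau_i\le T).
\end{aligned}\tag{2}
$$

It remains to count the blocks. The variable $Y_i=\log(\Lambda_{\tau_{i+1}}/\Lambda_{\tau_i})$ is finite $\mathbb P$-almost surely, and $\mathbb Ee^{-Y_i}\le\mathbb E_0\Lambda_{\tau_i}=1$. The function $y-1+e^{-y}$ is nonnegative, and it exceeds $1/e$ when $y>1$. Hence
$$\mathbb P(Y_i>1)\le e\,\mathbb E[Y_i-1+e^{-Y_i}]\le e\,\mathbb EY_i.$$
Moreover, $\sum_{i=0}^{T-1}\mathbb EY_i=\mathbb E\log\Lambda_{T+1}=D_T$.

Every nonempty block has length $n$, has $Y_i>1$, or is the last block. The expected number of nonempty blocks is therefore at most $T/n+eD_T+1$. Summing (2) over $i$ proves the lemma. ■

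**Lemma 3** *Under Assumption 1, for all $1\le m\le T$,*
$$J_T\ge J_m-\frac1m-5\sqrt{\frac{D_T}m}-e\rho\left(1+\frac{n(1+eD_T)}T\right). \tag{3}$$

**Proof** We first compare beliefs with past rewards. Let $Z=\sum_{s\le m}z_s$. By (1),
$$\sum_{s\le m}r_s\le mv_\theta+1+Z.$$
For $m<t\le T$ the left side is determined by $I_t$, so
$$\sum_{s\le m}r_s\le m\bar v_t+1+\mathbb E_0[Z\mid I_t].$$
This inequality involves only the history. It holds $\mathbb P_0$-almost surely, and hence $\mathbb P$-almost surely. By Jensen's inequality, the moment generating function of $\mathbb E_0[Z\mid I_t]$ under $\mathbb P_0$ is at most $e^{m\lambda^2}$. Lemma 1 gives
$$\mathbb E\bar v_t\ge J_m-\frac1m-2\sqrt{\frac{D_T}m}. \tag{4}$$

Next we compare beliefs with future rewards. Define
$$\xi_t=(v_\theta-\Delta_t+h_t)-(\bar v_t-\bar\Delta_t+\bar h_t)+z_t,\qquad w_t=\mathbb E_0[\xi_t\mid I_{t+1}].$$
Conditioning (1) on $I_{t+1}$ yields
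$$r_t=\bar v_t-\bar\Delta_t+\bar h_t-\bar h_{t+1}+w_t. \tag{5}$$
The variable $v_\theta-\Delta_t+h_t$ lies in $[-1,2]$. Conditioning first on $\theta$ and then applying Hoeffding's lemma gives
$$\mathbb E_0[e^{\lambda\xi_t}\mid I_t]\le e^{\lambda^2+9\lambda^2/8}.$$
By Jensen's inequality, the same bound holds for $w_t$. Lemma 1 therefore gives
$$\mathbb E\sum_{t=m+1}^Tw_t\ge-3\sqrt{TD_T}.$$

Summing (5) and using (4),
$$TJ_T-mJ_m\ge(T-m)\left(J_m-\frac1m-2\sqrt{\frac{D_T}m}\right)-\mathbb E\sum_{t\le T}\bar\Delta_t-1-3\sqrt{TD_T}.$$
Now apply Lemma 2, divide by $T$, and use $m\le T$. ■

### 3.2 Regret Under Misspecification

We now suppose that $\theta\sim\Pi$ under $\mathbb P$ as well, and that the true environment is a perturbation of environment $\theta$.

**Assumption 2** *For every policy, the conditional law of $y_t$ given $(\theta,I_t)$ under $\mathbb P$ has a density $\ell_t$ with respect to the corresponding law under $\mathbb P_0$, and*
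$$\mathbb E_0[\ell_t^{\,p}\mid\theta,I_t]\le e^{p(p-1)\varepsilon^2}\qquad\text{for all }p>1.$$

This holds if the mean of a unit variance Gaussian reward is shifted by at most $\varepsilon$. It also holds whenever $|\log\ell_t|\le\varepsilon$ (Bun and Steinke, 2016). The perturbation may depend on $\theta$ and on the entire history, so the true environment need not be stationary.

Letting $p\downarrow1$ shows that the conditional divergence in each round is at most $\varepsilon^2$. By the chain rule, the two laws of $(\theta,I_{T+1})$ have divergence at most $\varepsilon^2T$. Data processing and Lemma 1 then give
$$D_T\le\varepsilon^2T,\qquad\Big|\mathbb E\sum_{t\le T}z_t\Big|\le2\varepsilon T. \tag{6}$$
In particular, no policy earns more than $\mathbb Ev_\theta+1/T+2\varepsilon$ per round, even if it knows the true environment. Regret against the best such policy is thus at most $\mathcal R_T+1/T+2\varepsilon$.

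For the rest of this section, the parameters satisfy
$$\max(2\varepsilon,1/n)\le\rho\le1,\qquad n\varepsilon^2\log(e/\rho)\le1. \tag{7}$$

**Lemma 4** *Let $X=n^{-1}\sum_{t\le n}\Delta_t$. If $\mathbb E_0X\le\rho$ and Assumption 2 and (7) hold, then $\mathcal R_n\le10\rho$.*

**Proof** Let $\ell=\prod_{t\le n}\ell_t$. Successive conditioning gives $\mathbb E_0\ell^p\le e^{np(p-1)\varepsilon^2}$. If $\rho<1$, take $p=\log(e/\rho)$. Since $0\le X\le1$, Hölder's inequality gives
$$\mathbb EX\le(\mathbb E_0\ell^p)^{1/p}(\mathbb E_0X)^{1-1/p}\le e^{n(p-1)\varepsilon^2}\rho^{1-1/p}\le e^2\rho.$$
The resulting bound is trivial if $\rho=1$. By (1) and (6), $\mathcal R_n\le\mathbb EX+1/n+2\varepsilon\le10\rho$. ■

**Theorem 1** *If Assumptions 1 and 2 and condition (7) hold, then for every $T\ge n$,*
$$\mathcal R_T\le30\rho\left(1+\frac{\log(T/n)}{\log(\rho/\varepsilon)}\right). \tag{8}$$

**Proof** Let $b=\lfloor(\rho/\varepsilon)^2\rfloor$, so that $b\ge\rho/\varepsilon$, and put $T_j=\min(T,nb^j)$. Apply Lemma 3 to the pair $T_j\le T_{j+1}$. By (6) and $n\varepsilon^2\le1$,
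$$J_{T_j}-J_{T_{j+1}}\le\frac1n+5\varepsilon\sqrt b+e(2+e)\rho\le19\rho.$$
The sequence reaches $T$ in at most $1+\log(T/n)/\log(\rho/\varepsilon)$ steps. Assumption 1 at $t=1$ allows us to apply Lemma 4 at $T_0=n$. Adding the losses proves (8). ■

A bound of $\varepsilon^2$ on each conditional Kullback–Leibler divergence can replace Assumption 2 if, in addition, $n\varepsilon^2\le\rho$. Higher moments were used only in Lemma 4, and in this case Lemma 1 gives $\mathbb EX\le n\varepsilon^2+(e-1)\rho\le e\rho$.

From now on, write $L=\log(e/\varepsilon)$.

**Corollary 1** *Let $\Gamma\ge4$ and $0<\varepsilon\le1$. Suppose that Assumption 1 holds with $\rho=\sqrt{\Gamma/n}$ for every $n\le T$. Under Assumption 2,*
$$\mathcal R_T\le30\sqrt{\frac\Gamma T}+43\,\varepsilon\sqrt{\Gamma L}\left(1+\frac{2\log T}{\log\Gamma}\right).$$

**Proof** Take $n=\min\{T,\lfloor1/(\varepsilon^2L)\rfloor\}$, which is at least one. Then $\rho/\varepsilon\ge\sqrt\Gamma$, and either $n=T$ or $\rho\le\varepsilon\sqrt{2\Gamma L}$. If $\rho\le1$, condition (7) holds and Theorem 1 applies. If $\rho>1$, the claim follows from $\mathcal R_T\le4$, a consequence of (1) and (6). ■

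The average over the prior enters only through Lemma 4 and the bound on $D_T$. There is therefore also a version for a fixed environment.

**Corollary 2** *Suppose that Assumption 1 and (7) hold. Fix a true environment satisfying the inequality in Assumption 2 for a single model $\theta_0$. Suppose also that:*

*(i) in environment $\theta_0$, the policy has expected total gap at most $n\rho$ over the first $n$ rounds;*

*(ii) the prior gives mass at least $e^{-n\rho^2}$ to models from which the true environment has conditional divergence at most $\varepsilon^2$ in every round.*

*Then, for $T\ge n(\rho/\varepsilon)^2$,*
$$v_{\theta_0}-J_T\le50\rho\left(1+\frac{\log(T/n)}{\log(\rho/\varepsilon)}\right).$$

**Proof** Restricting the mixture $\mathbb P_0$ to the models in (ii) and applying Jensen's inequality gives $D_t\le n\rho^2+\varepsilon^2t$. With $b$ as in Theorem 1, this is at most $3\varepsilon^2t$ for $t\ge nb$. Each step in the proof of that theorem now loses at most $[1+5\sqrt3+e(2+3e)]\rho\le38\rho$. By (i), the proof of Lemma 4 applies with $\theta$ fixed at $\theta_0$, and gives $v_{\theta_0}-J_n\le10\rho$. ■

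## 4. Case Studies

We verify Assumption 1 in several settings and then show that Theorem 1 is sharp.

### 4.1 Contextual Bandits

Let the regressors be independent and identically distributed. Rewards are either Gaussian with unit variance and means in $[0,1]$, or Bernoulli with means in $[1/4,3/4]$. Then (1) holds with $h_t=0$ and with $v_\theta$ equal to the average of $\max_a\theta_a(x)$ over the regressor.

If the true means lie in the same range and within $\eta$ of $\theta$, Assumption 2 holds with $\varepsilon=\eta$ for Gaussian rewards and $\varepsilon=4\eta$ for Bernoulli rewards.

Let $N(\delta)$ be the size of a smallest $\delta$-net of the model class in the supremum norm, and put
$$H_n=\inf_{\delta>0}\{\log N(\delta)+6n\delta^2\}.$$
The next proof follows the information ratio method of Russo and Van Roy (2016) and Neu et al. (2022), with the covering argument of Yang and Barron (1999).

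**Lemma 5** *For every prior, both LTS and OBS satisfy Assumption 1 for every $n$, with $\rho=\sqrt{3AH_n/n}$.*

**Proof** Since the prior is arbitrary, it suffices to treat the first $n$ rounds. Work under $\mathbb P_0$ and condition on $(I_t,x_t)$. Let $\pi_a$ be the probability of choosing action $a$, and let $m_a$ and $s_a^2$ be the posterior mean and variance of $\theta_a(x_t)$.

For both algorithms, $Q_{t,a_t}\ge\max_ag_a(x_t)$ and $|Q_{t,a}-m_a|\le|g_a(x_t)-m_a|$. The draw $g$ is a conditionally independent copy of $\theta$. Hence the conditional expected regret is at most
$$\mathbb E_0[Q_{t,a_t}-m_{a_t}\mid I_t,x_t]\le\sum_a\sqrt{\pi_a}\,s_a\le\Big(A\sum_a\pi_as_a^2\Big)^{1/2}.$$

The predictive reward of each action, once centred, satisfies the moment condition of Lemma 1 with $s=5/8$. Thus $\sum_a\pi_as_a^2$ is at most $5/2$ times the information gained about $\theta$ in this round.

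The total information is at most the expected divergence of the law of the history given $\theta$ from any fixed law. Choosing the uniform mixture over a $\delta$-net bounds it by $\log N(\delta)+6n\delta^2$. Cauchy–Schwarz over the $n$ rounds completes the proof. ■

**Proposition 1** *In this setting, under Assumption 2, Corollary 1 applies to LTS and OBS for every prior, with $\Gamma=\max(4,3AH_T)$.*

**Proof** Apply Lemma 5 and note that $H_n\le H_T$ for $n\le T$. ■

For a class of $N$ models, the additional regret per round is of order $\varepsilon\sqrt{A\log N}$, up to logarithmic factors in $T$ and $1/\varepsilon$.

For a nonparametric class with $\log N(\delta)=O(\delta^{-q})$, where $q>0$, apply Theorem 1 with $n=\lfloor1/(\varepsilon^2L)\rfloor$. For a fixed class, small $\varepsilon$ and $T\ge\varepsilon^{-2}$, this gives
$$\mathcal R_T=O\left((\varepsilon^2L)^{1/(2+q)}\left(1+\frac{\log T}L\right)\right).$$
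The last factor is bounded for horizons up to any fixed power of $1/\varepsilon$.

### 4.2 Linear Bandits and Episodic Reinforcement Learning

Consider a finite action set $\mathcal A\subset\mathbb R^d$ and rewards in $[0,1]$ whose means are linear under the model. For every prior, Thompson sampling and information-directed sampling have Bayesian regret at most $\sqrt{dn\log|\mathcal A|/2}$ over $n$ rounds (Russo and Van Roy, 2016, 2018). Under Assumption 2, Corollary 1 applies to both with $\Gamma=\max(4,d\log|\mathcal A|/2)$.

Next consider Markov decision processes with $S$ states, $A$ actions, rewards in $[0,1]$, a fixed initial distribution and episodes of length $\tau$. For every prior, posterior sampling has Bayesian regret
$$O\big(\tau S\sqrt{An\tau\log(SAn\tau)}\big)$$
over $n$ episodes (Osband et al., 2013, Theorem 1).

Treat an episode as one round, with $r_t$ equal to its return divided by $\tau$. Then (1) holds with $h_t=0$, and we may take $\Gamma=O(\tau S^2A\log(SA\tau T))$. Suppose that at each step the true conditional density of the reward and next state is within a factor $e^{\pm\eta}$ of that under $\theta$. Successive conditioning gives Assumption 2 with $\varepsilon=\eta\sqrt\tau$.

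**Proposition 2** *In this setting, if $\eta\sqrt\tau\le1$, unmodified posterior sampling has expected regret per step*
$$\tilde O\big(S\sqrt{\tau A/T}+\eta\,\tau S\sqrt A\big)$$
*over $T$ episodes, for every prior. Here $\tilde O$ hides logarithmic factors in $S$, $A$, $\tau$, $T$ and $1/\eta$.*

**Proof** Substitute the values of $\Gamma$ and $\varepsilon$ in Corollary 1. ■

The true process need not be Markov in the states that the agent uses.

### 4.3 Belief-Lookahead Methods

May et al. caution that lookahead rules, such as that of Gittins (1979), may rely too much on early observations when inference is inaccurate. Theorem 1 limits the damage that a small error in the likelihood can do to such rules.

**Proposition 3** *Let $n\ge2$ and $\rho\ge1/n$. Suppose that from every history some policy has conditional expected total gap at most $n\rho$ under $\mathbb P_0$ over the next $n$ rounds. Then any Bayes-optimal policy for the discount factor $\gamma=1-1/n$ satisfies Assumption 1 with $10\rho$ in place of $\rho$.*

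**Proof** For any policy, let $G=\mathbb E_0[\sum_{s\ge0}\gamma^s\Delta_{t+s}\mid I_t]$. By (1), its conditional discounted reward is within one of $n\bar v_t-G$.

Using the assumed policies in consecutive blocks gives $G\le n\rho/(1-\gamma^n)\le1.6n\rho$. A Bayes-optimal policy therefore has $G\le1.6n\rho+2\le3.6n\rho$. Since $\gamma^{n-1}\ge1/e$, its expected total gap over $n$ rounds is at most $3.6en\rho\le10n\rho$. ■

For example, consider continuing Markov decision processes with $S$ states, $A$ actions, rewards in $[0,1]$ and diameter at most $B$. The average reward optimality equation has a solution whose relative value function has span at most $B$ (Lattimore and Szepesvári, 2020, Chapter 38). Dividing rewards by $B+1$ gives (1).

The UCRL2 algorithm has expected regret $O(BS\sqrt{An\log n})$ from every state of every such process (Jaksch et al., 2010). Suppose that Assumption 2 holds and $2\le n\le1/(\varepsilon^2L)$. By Proposition 3 and Theorem 1, a Bayes-optimal agent with any prior and discount factor $1-1/n$ has regret per step
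$$O\big(BS\sqrt{A\log(n)/n}\,\log(eT/n)\big)$$
in the original units, for all $T\ge n$.

### 4.4 A Bernoulli Bandit That Attains the Bound

#### 4.4.1 Problem Considered

Fix $0<\varepsilon\le1$, a number $\rho$ with $36\varepsilon L^{3/2}\le\rho\le1$, and a horizon $T$. Put
$$n=\lfloor1/(\varepsilon^2L)\rfloor,\qquad\eta=\varepsilon/4,\qquad\delta=\rho/36,\qquad M=\lfloor1/(8\delta)\rfloor,\qquad\mu_j=\tfrac12-j\delta.$$
Condition (7) holds, and $\eta\le\delta$.

Regressors are uniform on a set of $T^2$ points. Actions are pairs $(j,s)$ with $j\in\{0,\ldots,M\}$ and $s\in\{-1,1\}$. We call $j$ the level of the action.

A model consists of a level $k\in\{0,\ldots,M\}$ and a sign $\sigma(x)$ for each regressor. Its Bernoulli means are
$$\theta_{(j,s)}(x)=\begin{cases}\mu_{k-1},&j<k,\\ \mu_j+\eta+2\delta s\sigma(x)\,\mathbf 1\{j=k\ge1\},&j\ge k.\end{cases}$$
These lie in $[1/4,3/4]$. Under the prior, the signs are uniform and independent of each other and of $k$. Level $k<M$ has probability $2^{-k-1}$, and level $M$ has probability $2^{-M}$.

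The optimal actions of a model have that model's level. LTS therefore plays level $k$ with probability $\Pi_t(k)$, the posterior probability of that level.

If $k\ge1$, the true environment equals the model. If $k=0$, the true mean at level $j$ is $\mu_j$ instead of $\mu_j+\eta$. Assumption 2 holds because $|\log\ell_t|\le4\eta=\varepsilon$.

#### 4.4.2 Regret Under the Model

**Lemma 6** *In this problem, LTS satisfies Assumption 1 with the stated $n$ and $\rho$.*

**Proof** Work under $\mathbb P_0$, conditionally on any history. Let $k$ be the level of $\theta$, let $j$ be the level played, and let $k'$ be a further posterior draw of the level. These three variables are independent and identically distributed.

Every mean at level $j$ is within $3\delta$ of $\mu_{\max(j,k)}$. If $c$ is an integer median of $k$, it follows that
$$\bar\Delta_t\le6\delta+\delta\,\mathbb E_0(j-k)_+\le6\delta+\delta\,\mathbb E_0|k-c|.$$

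Put $W=|\max(j,k)-\max(j,k')|$ and $p_i=\mathbb P_0(W\ge i)$. We have $W\ge i$ if $j,k'\le c-i$ and $k\ge c$. We also have $W\ge i$ if $j,k'\le c$ and $k\ge c+i$. Thus
$$p_i\ge\tfrac12\mathbb P_0(k\le c-i)^2,\qquad p_i\ge\tfrac14\mathbb P_0(k\ge c+i),$$
and so $\mathbb P_0(|k-c|\ge i)\le4\sqrt{p_i}$. By Cauchy–Schwarz with weights $1/i$,
$$\mathbb E_0|k-c|\le12+4\sum_{i=13}^M\sqrt{p_i}\le12+4\sqrt{\log M\;\mathbb E_0[W^2\mathbf 1\{W\ge13\}]}.$$

Let $u(k)$ be the conditional mean reward given the level $k$, the regressor and the action. When $W\ge13$, we have $|u(k)-u(k')|\ge\delta(W-6)\ge\delta W/2$. By Pinsker's inequality, the information $\iota_t$ gained about $k$ in this round satisfies
$$\iota_t\ge\mathbb E_0\big(u(k)-u(k')\big)^2\ge\tfrac14\delta^2\,\mathbb E_0[W^2\mathbf 1\{W\ge13\}].$$
Therefore $\bar\Delta_t\le18\delta+8\sqrt{\iota_t\log M}$.

From any history, the expected sum of future information gains about $k$ is at most $\log(M+1)\le L$. The expected average gap over $n$ rounds is consequently at most
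$$18\delta+8L/\sqrt n\le\rho/2+12\varepsilon L^{3/2}\le\rho.\qquad■$$

#### 4.4.3 Regret Under the Perturbation

When $k=0$, each level of the model is displaced in turn by the next, which fits the current rewards slightly better but recommends worse actions.

**Theorem 2** *There are universal constants $c_0,C_0>0$ with the following property. If $0<\varepsilon\le1$, $36\varepsilon L^{3/2}\le\rho\le1$ and $T\ge C_0\varepsilon^{-2}$, then LTS on the problem of §4.4.1 satisfies all the hypotheses of Theorem 1, and*
$$\mathcal R_T\ge c_0\min\left\{1,\ \rho\left(1+\frac{\log(T/n)}{\log(\rho/\varepsilon)}\right)\right\}.$$

**Proof** The hypotheses have been checked above. Condition on $\theta$ having level zero and on a sequence of $T$ distinct regressors. This event has probability at least $1/4$.

Each observation then involves a fresh sign. The posterior on levels is therefore updated as in a Bernoulli model with means
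$$q_k(j)=\begin{cases}\mu_{k-1},&j<k,\\ \mu_j+\eta,&j\ge k.\end{cases}$$
Let $N_j$ be the conditional expected number of plays at level $j$ in $T$ rounds, and put $\lambda=\eta^2T$. Fix $k<M$ and define
$$\Psi_t=\log\left(1+\lambda\frac{\Pi_t(k)}{\Pi_t(k+1)}\right),\qquad\omega_t=\frac{\lambda\Pi_t(k)}{\lambda\Pi_t(k)+\Pi_t(k+1)}.$$
Then $\Psi_t\ge0$ and $\Psi_1\le\log(1+2\lambda)$.

Write $\mathrm{kl}$ for the Bernoulli divergence. On $[1/4,3/4]$ it satisfies $2(u-u')^2\le\mathrm{kl}(u,u')\le6(u-u')^2$. If level $j$ is played, the expected increment of $\Psi_t$ is
$$\mathrm{kl}\big(\mu_j,q_{k+1}(j)\big)-\mathrm{kl}\big(\mu_j,\ \omega_tq_k(j)+(1-\omega_t)q_{k+1}(j)\big).$$
This is zero for $j>k$, at most $-2\omega_t^2\eta^2$ for $j=k$, and at most $6(k-j)^2\delta^2$ for $j<k$.

When $\omega_t<1/2$, we have $\Pi_t(k)<1/\lambda$. Such rounds contribute at most $T/\lambda=\eta^{-2}$ to $N_k$. Every other play at level $k$ decreases $\Psi_t$ by at least $\eta^2/2$ in expectation. Summing the increments gives
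$$N_k\le\alpha+12(\delta/\eta)^2\sum_{j<k}(k-j)^2N_j,\qquad\alpha=\frac{1+2\log(1+2\lambda)}{\eta^2}.$$

Let $\beta=100(\delta/\eta)^2\ge100$. Since $\sum_{i\ge1}i^2\beta^{-i}\le2/\beta$, induction gives $N_k\le2\alpha\beta^k$. If $C_0$ is large enough, then $\alpha\le T/(8\sqrt\lambda)$. Hence, for
$$m=\min\left\{M,\ 1+\left\lfloor\frac{\log\lambda}{2\log\beta}\right\rfloor\right\},$$
we have $\sum_{k<m}N_k\le4\alpha\beta^{m-1}\le T/2$.

In conditional expectation, at least half of the rounds are thus played at level $m$ or higher, and each of them loses at least $m\delta$. Outside the conditioning event, the contribution to expected regret is nonnegative. Therefore $\mathcal R_T\ge m\delta/8$.

Finally, $M\delta\ge1/12$ and $\beta\le(\rho/\varepsilon)^3$, while
$$\log(T/n)\le\log\lambda+\log(32L)\le\log\lambda+\log(\rho/\varepsilon).$$
Together with $1+\lfloor x\rfloor\ge(1+x)/2$ for $x\ge0$, these give the stated bound. ■

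## 5. Discussion

A policy with a uniform Bayesian regret bound retains most of the performance that it reaches before a small model error becomes statistically visible. Afterwards, it loses at most a constant multiple of $\rho$ each time the horizon grows by a factor $(\rho/\varepsilon)^2$. Theorem 2 shows that Thompson sampling can lose this much. That theorem concerns the general bound, and particular model classes may admit better ones.

The scope has three main limits. Assumption 2 concerns likelihoods, so it excludes observations that the nearby model regards as impossible. Decomposition (1) requires bounded values and a fixed optimal average reward, so it does not cover arbitrary regressor sequences. Finally, Assumption 1 has been verified here only for exact inference. Any approximate sampler for which it can be established will inherit the same guarantee.
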